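\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dom}{\operatorname{dom}}
\begin{document}
\title{Formal Verification of Self-Assembling Systems by Listing Their Terminal Assemblies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sterling gave a partial order reduction that decides whether a rectilinear system in the Abstract Tile Assembly Model has one terminal assembly on a bounded surface, or more than one. We strengthen this to algorithms that list \emph{all} terminal assemblies, and we remove the rectilinearity hypothesis. Suppose the surface has $N$ cells, the tile set is $T$, and there are $K$ terminal assemblies. After $\mathcal{O}(|T|\log|T|)$ preprocessing, our first algorithm lists them with delay $\mathcal{O}(N^2+N|T|)$ and memory $\mathcal{O}(N+|T|)$, at any temperature and in any fixed dimension. Our second algorithm takes total time $\mathcal{O}(KN\log 2K)$ for temperature 1 systems, and for planar systems whose tiles always attach with exactly the threshold strength, a class that contains the rectilinear systems. This is within a logarithmic factor of the time needed to write out $K$ copies of the surface. It rests on a structural theorem: every system has at most $\frac12K\log_2K$ configurations in which growth is confined to one cell and has a choice there. Assuming the Strong Exponential Time Hypothesis, quadratic time per terminal assembly is essentially necessary on two-layer surfaces at temperature 2, even after arbitrary polynomial preprocessing. The list suffices to model check next-free linear temporal logic.
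\end{abstract}

\section{Introduction}
Algorithmic self-assembly seeks to build nanoscale structures by designing molecules whose local interactions carry out a computation. Its standard mathematical setting is the Abstract Tile Assembly Model (aTAM) of Winfree and Rothemund~\cite{winfree,programsize}, in which tiles attach one at a time to a growing seed. Tiles can attach in many orders, and different tile types can compete for the same cell. A simulation shows one of the resulting executions, whereas a designer needs guarantees about all of them.

Sterling~\cite{sterling} brought model checking to this problem. He bounded the assembly surface, expressed the behavior of a tile assembly system in temporal logic, and reduced the exponential state space for the class of \emph{rectilinear} systems. These grow only to the north and east, and only with the minimum binding strength. His Theorem~3 gives a polynomial-time algorithm with three possible answers on an $n\times n$ surface: the system is not rectilinear, or it has a unique terminal assembly, or here are sequences leading to two different terminal assemblies. The algorithm evaluates $\mathcal{O}(n^2)$ configurations.

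The third answer often leaves the verification unfinished. Some systems are nondeterministic by design, since nondeterminism can save tile types~\cite{nondeterminism}. For these, one wants to know that every outcome is acceptable. For a faulty deterministic design, one wants to see each way it can fail. Indeed, the experiments in~\cite{sterling} ask the model checker for the \emph{number} of terminal assemblies. In this paper we replace ``one or at least two'' by the complete list. We reduce the executions of an arbitrary system to one assembly sequence per terminal assembly, which is the fewest that can exhibit every outcome. Section~\ref{section:temporal} shows that this list determines the truth of every next-free linear-time property.

Section~\ref{section:por} gives two listing algorithms. Write $N$ for the number of cells, $T$ for the tile set, and $K$ for the number of terminal assemblies. The first algorithm applies to every system. After preprocessing $T$, it spends $\mathcal{O}(N^2+N|T|)$ time between outputs, and uses linear memory however large $K$ is. The second spends only $\mathcal{O}(N\log 2K)$ amortized time per output, provided that the temperature is 1, or that the system is planar and its tiles always attach with exactly the threshold strength. The directions of growth are unrestricted.

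The obstacle to the second bound is that one terminal assembly may admit a different tile at each of $\Theta(N)$ cells. Following up one such alternative takes linear time, and it may only lead to an outcome that is already known. We prove that all outcomes can be reached through special configurations, which we call \emph{branch points}, and that there are at most $\frac12K\log_2K$ of these. We then schedule the search so that it follows up alternatives only at branch points, and at each branch point only once.

In Section~\ref{section:lowerbound} we show that some restriction is needed for near-linear time. Under the Strong Exponential Time Hypothesis, the first algorithm is essentially optimal once the surface has two layers.

For the uniqueness question alone, polynomial time was known for all systems before~\cite{sterling}. Adleman \emph{et al.}~\cite{adleman} decide whether $\alpha$ is the unique terminal assembly in time $\mathcal{O}(|\alpha|^2+|\alpha||T|)$, by growing as much of $\alpha$ as possible around each omitted tile. Doty~\cite{doty} obtained $\mathcal{O}(|\alpha|\log|T|)$ at temperature 1 by means of cut vertices. We use both ideas, and our upper bounds are new in what they say beyond uniqueness.

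Listing maximal solutions is also a well-developed subject~\cite{lawler}. Producible assemblies form a commutable set system in the sense of Conte \emph{et al.}~\cite{conte}, so \emph{some} polynomial delay and space can be obtained from their framework, or from proximity search~\cite{proximity}. Our first algorithm is likewise a reverse search~\cite{avis}. Its contribution is a parent rule that brings the delay down to the cost of a single uniqueness test in~\cite{adleman}. Exploring one execution per outcome is also the aim of optimal partial order reduction for concurrent programs~\cite{abdulla,trust}. We know of no earlier version of the bound on branch points, the near-linear listing algorithm, or the lower bound.

\section{Background} \label{section:background}
\subsection{Tile self-assembly background}
Fix a dimension $d$. A \emph{surface} is a set $V\subseteq\mathbb{Z}^d$ of $N$ cells, given with its adjacency lists. It is \emph{planar} if $d=2$. A \emph{tile type} has a glue on each of its $2d$ sides, consisting of a label and a nonnegative integer strength. Adjacent tiles whose facing glues are equal and of positive strength form a \emph{bond} of that strength.

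A \emph{tile assembly system} (TAS) consists of a finite set $T$ of tile types, a seed assembly $\sigma$, and an integer temperature $\tau\geq1$. An \emph{assembly} is a partial map from $V$ to $T$, and $\eta\sqsubseteq\alpha$ means that $\alpha$ extends, or \emph{contains}, $\eta$. A tile $(x,t)$ \emph{attaches} to $\eta$ if $x\in V$ is empty in $\eta$ and the bonds that $t$ would form there have total strength at least $\tau$. The result is written $\eta+(x,t)$. An \emph{assembly sequence} is a series of attachments starting from $\sigma$, and its result is \emph{producible}. A producible assembly to which nothing attaches is \emph{terminal}. We call a TAS \emph{exact} if every attachment in every assembly sequence has total strength exactly $\tau$. Rectilinear systems are exact by definition.

Attachment is \emph{monotone}: if $(x,t)$ attaches to $\eta$, it attaches to every extension of $\eta$ in which $x$ is empty. The next lemma is standard.

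\begin{lemma} \label{lemma:union}
Let $\eta,\eta'\sqsubseteq\alpha$, all three producible. (a) The union of $\eta$ and $\eta'$ is producible. (b) If $\eta\neq\alpha$, some tile of $\alpha$ attaches to $\eta$. Hence $\alpha$ can be grown from $\eta$.
\end{lemma}
\begin{proof}
For (a), start from $\eta$ and follow a sequence for $\eta'$, skipping the tiles already present. For (b), take the first tile in a sequence for $\alpha$ that is missing from $\eta$. \qed
\end{proof}

Let $\alpha$ be terminal and $p\in\dom\alpha\setminus\dom\sigma$. By Lemma~\ref{lemma:union} there is a largest producible subassembly $\alpha_p$ of $\alpha$ in which $p$ is empty, and greedy growth finds it in $\mathcal{O}(N)$ time~\cite{adleman}. We say that $x$ \emph{requires} $p$ in $\alpha$ if $x\in\dom\alpha\setminus\dom\alpha_p$.

\begin{lemma} \label{lemma:requires}
\begin{enumerate}
\item[(a)] The tile $(p,\alpha(p))$ attaches to $\alpha_p$.
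\item[(b)] If $x\neq p$ requires $p$ in $\alpha$, then $\alpha_p+(p,\alpha(p))\sqsubseteq\alpha_x$.
\item[(c)] Suppose $\gamma$ is producible and admits attachments at $p$ and at no other cell. Then every terminal $\beta\sqsupseteq\gamma$ fills $p$, and $\beta_p=\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some tile of $\alpha$ attaches to $\alpha_p$, and by maximality it is the one at $p$. This gives (a). The assembly $\alpha_p+(p,\alpha(p))$ in (b) is then producible and leaves $x$ empty. In (c), $\beta$ fills $p$ by monotonicity, and $\gamma\sqsubseteq\beta_p$. If $\gamma\neq\beta_p$, then Lemma~\ref{lemma:union}(b) gives an attachment to $\gamma$ away from $p$. \qed
\end{proof}

\subsection{Model checking background}
A \emph{run} is an assembly sequence that ends in a terminal assembly, which is then repeated forever. As in~\cite{sterling}, an atomic proposition says that a given cell is empty or holds a given tile type. Formulas of linear temporal logic (LTL) are evaluated on runs. A formula without the ``next'' operator is unaffected by repeating a state finitely often~\cite{lamport}. Whether all paths of a transition system of size $m$ satisfy $\varphi$ can be decided in time $m\,2^{\mathcal{O}(|\varphi|)}$~\cite{lp}.

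The \emph{delay} of a listing algorithm is the longest time it spends before its first output, between two outputs, or after its last. Our algorithms are deterministic. They run on a word RAM whose words hold a glue or a memory address.

Both algorithms preprocess $T$ in the same way. For each type $t$, and each set $I$ of its sides with total strength at least $\tau$, file $t$ under the key consisting of $I$ and the glues of $t$ on $I$. Sort the list of types under each key. Store the keys in a static dictionary, which has linear size and constant query time and can be built deterministically in $\mathcal{O}(|T|\log|T|)$ time~\cite{hmp}. The types that attach at a cell are now the union of at most $4^d$ lists. So in constant time we can find the least of them and decide whether there is a second, and we can enumerate them at constant amortized cost each. In particular, a producible assembly can be extended to a terminal one in $\mathcal{O}(N)$ time. (Sterling permits an arbitrary symmetric binding relation in place of equality of glues. Scanning $T$ instead of using the dictionary handles this, and multiplies our running times by at most $|T|$.)

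\section{Interpreting temporal properties over the list} \label{section:temporal}
A property of outcomes can be checked by inspecting each terminal assembly in turn. One example is that all outcomes have a prescribed shape, which is coNP-complete in general~\cite{aggarwal}. The list also settles properties of intermediate states, although it comes with only one run for each outcome.

\begin{proposition} \label{proposition:ltl}
Let $\varphi$ be a next-free LTL formula. Given a terminal assembly $\alpha$, one can decide in time $N\,2^{\mathcal{O}(|\varphi|)}$ whether all runs ending in $\alpha$ satisfy $\varphi$. Hence, given the list of terminal assemblies, $\varphi$ can be checked on all runs in time $KN\,2^{\mathcal{O}(|\varphi|)}$.
\end{proposition}
\begin{proof}
Let $X$ consist of the cells of $\dom\alpha\setminus\dom\sigma$ that $\varphi$ mentions. For $Y\subseteq X$, let $\alpha^Y$ be the largest producible subassembly of $\alpha$ that leaves $X\setminus Y$ empty. Call $Y$ \emph{feasible} if $\alpha^Y$ fills $Y$. Form a transition system on the feasible sets, with initial state $\emptyset$, transitions that add one cell, and a loop at $X$. This takes time $N\,2^{\mathcal{O}(|\varphi|)}$.

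Up to repetitions, a run ending in $\alpha$ projects to a path of this system. Conversely, the assemblies $\alpha^Y$ increase along any path. By Lemma~\ref{lemma:union}(b), a single run passes through all of them, and it projects to that path. It therefore suffices to check $\varphi$ on the small system. \qed
\end{proof}

\section{Partial order reductions for arbitrary tile assembly systems} \label{section:por}
We turn to producing the list. Our first result makes no assumption about the system.

\begin{theorem} \label{theorem:general}
Fix $d$. There is an algorithm that, given any TAS and any $N$-cell surface in $\mathbb{Z}^d$, outputs every terminal assembly exactly once, together with an assembly sequence for it. After $\mathcal{O}(|T|\log|T|)$ preprocessing, it has delay $\mathcal{O}(N^2+N|T|)$ and uses $\mathcal{O}(N+|T|)$ words of memory.
\end{theorem}

The proof is in Appendix~\ref{appendix:general}. It moves between terminal assemblies through configurations of the following kind.

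\begin{definition}
A \emph{branch point} is a producible assembly $\gamma$ that admits attachments at exactly one cell $p$, and admits at least two tile types there. For a set $\mathcal{A}$ of terminal assemblies, $m_{\mathcal{A}}(\gamma)$ is the number of different types found at $p$ in the members of $\mathcal{A}$ that contain $\gamma$.
\end{definition}

A system may have exponentially many configurations that offer a choice, even when $K=2$. Branch points are far rarer.

\begin{proposition} \label{proposition:count}
For every TAS and every set $\mathcal{A}$ of $k\geq1$ of its terminal assemblies,
\begin{displaymath}
F(\mathcal{A}):=\sum_{\gamma}\max\{m_{\mathcal{A}}(\gamma)-1,\,0\}\;\leq\;\tfrac12k\log_2k,
\end{displaymath}
where $\gamma$ ranges over the branch points. In particular, there are at most $\frac12K\log_2K$ branch points.
\end{proposition}

The bound is attained by $b$ independent two-way choices, which give $2^b$ terminal assemblies and $b2^{b-1}$ branch points. Appendix~\ref{appendix:count} contains the proof. The next theorem turns the bound into an algorithm, which stores its outputs and may be stopped after any number of them.

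\begin{theorem} \label{theorem:fast}
Fix $d$. Suppose that for each terminal assembly one can build, in time $P\geq N$, a structure that answers ``does $x$ require $p$?'' in constant time. Then, given $k\geq1$, one can output $\kappa=\min\{k,K\}$ distinct terminal assemblies, each with an assembly sequence, and halt, in time
\begin{displaymath}
\mathcal{O}\bigl(|T|\log|T|+\kappa\,(P+N\log2\kappa)\bigr).
\end{displaymath}
One may take $P=\mathcal{O}(N)$ if $\tau=1$, or if the surface is planar and the TAS is exact.
\end{theorem}

The proof, in Appendix~\ref{appendix:fast}, uses exactness only for the sequences that the algorithm itself constructs, and it is easily checked on those. So exactness need not be promised in advance.

\begin{corollary} \label{corollary:sterling}
Given any TAS, an $n\times n$ surface and $k\geq1$, one can produce, in time $\mathcal{O}(|T|\log|T|+\kappa n^2\log2\kappa)$, either an assembly sequence showing that the TAS is not exact, or assembly sequences for $\kappa=\min\{k,K\}$ distinct terminal assemblies.
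\end{corollary}

A system that is not exact is not rectilinear, so the case $k=2$ yields Theorem~3 of~\cite{sterling}. In that case the algorithm builds a constant number of assembly sequences, and hence $\mathcal{O}(n^2)$ configurations.

\section{A lower bound for two-layer surfaces} \label{section:lowerbound}
The Strong Exponential Time Hypothesis (SETH)~\cite{ip} asserts that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $\nu$ variables cannot be decided in time $\mathcal{O}(2^{(1-\delta)\nu})$. When $|T|=\mathcal{O}(N)$, Theorem~\ref{theorem:general} spends $\mathcal{O}(N^2)$ time per terminal assembly. Under SETH this exponent is optimal in three dimensions, even on average over the list.

\begin{theorem} \label{theorem:lower}
Assume SETH. Consider systems with $\tau=2$, a single seed tile and $|T|\leq2N$, on surfaces that are boxes of height two in $\mathbb{Z}^3$. For no constants $c$ and $\varepsilon>0$ can the terminal assemblies of these systems be listed, or even counted, in time $\mathcal{O}(N^c+KN^{2-\varepsilon})$. Nor can one decide whether $K=1$ in time $\mathcal{O}(N^{2-\varepsilon})$.
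\end{theorem}

The proof is in Appendix~\ref{appendix:lower}.

\section{Conclusion and future work} \label{section:conclusion}
We have extended verification of a unique outcome to verification of all outcomes, at a cost per outcome that is quadratic in general and near-linear for two broad classes of systems. We have not implemented the algorithms. Three questions remain open here.
\begin{description}
\item[List faster in the plane] Our near-linear bound does not cover planar systems that have $\tau\geq2$ and are not exact. Theorem~\ref{theorem:fast} reduces this case to building a data structure for a single assembly.
\item[Combine speed with low memory] The algorithm of Theorem~\ref{theorem:fast} stores the whole list. Can its running time be achieved with the memory of Theorem~\ref{theorem:general}?
\item[Verify branching-time properties] Proposition~\ref{proposition:ltl} treats the outcomes separately. Nested path quantifiers, as in the logic CTL used by Sterling, can relate different outcomes to one another.
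\end{description}

\appendix
\section{Proof of Theorem~\ref{theorem:general}} \label{appendix:general}
We arrange the terminal assemblies in a tree that can be traversed without a stack. Fix orders on the cells and on the tile types.

\paragraph{Replaying an assembly.}
The procedure $\textsc{Replay}(\beta)$ rebuilds a terminal assembly $\beta$ from $\sigma$ and writes a binary word. It keeps a set of \emph{waiting} cells and two first-in first-out queues $E$ and $R$. Initially $E$ holds all cells in order, and there are no waiting cells and none in $R$. The following rules are applied until both queues are empty.
\begin{enumerate}
\item If $E$ is nonempty, remove its first cell $x$. If $x$ is not waiting and some type attaches there, \emph{offer} the least such type $t$. If $\beta(x)=t$, place it and write 0. Otherwise write 1 and make $x$ waiting.
\item If $E$ is empty, remove the first cell $x$ of $R$ and place $\beta(x)$. The cell stops waiting.
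\end{enumerate}
After each placement, the neighbors of the filled cell are appended to $E$ in order. A waiting cell $x$ is appended to $R$ as soon as $\beta(x)$ attaches there, with ties broken by the cell order. Since $\beta$ is terminal, it fills every cell at which an offer is made. The procedure consults $\beta$ only at these cells.

Whenever $E$ is empty, each cell has been examined since its neighborhood last changed, so every cell that admits an attachment is waiting. If $\beta$ is not yet complete, Lemma~\ref{lemma:union}(b) then shows that $R$ is nonempty. Thus $\textsc{Replay}(\beta)$ builds all of $\beta$, and it takes $\mathcal{O}(N)$ time.

\paragraph{The tree.}
Exactly one terminal assembly writes no 1, namely the one obtained by accepting every offer. It is the root.

For a branch point $\gamma$ with cell $p$, and a type $t$ that attaches there, define $C(\gamma,t)$ as follows. Start from $\gamma+(p,t)$ with the neighbors of $p$ in $E$, and apply Rule~1, accepting every offer, until $E$ is empty. The result is terminal, because $\gamma$ admitted attachments only at $p$.

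Let $\beta$ be a terminal assembly other than the root. Its \emph{pivot} $p$ is the last cell filled by Rule~2. Let $\gamma$ be the assembly just before that step, and let $t_0\neq\beta(p)$ be the type that was offered at $p$. At that moment $E$ is empty, and $p$ is the only waiting cell, since every waiting cell is eventually filled by Rule~2. Both $t_0$ and $\beta(p)$ attach at $p$, so $\gamma$ is a branch point. All later offers are accepted, so $\beta=C(\gamma,\beta(p))$. Define the \emph{parent} of $\beta$ to be $C(\gamma,t_0)$. It can be computed in $\mathcal{O}(N)$ time.

Every cell that receives an offer before $p$ does lies in $\dom\gamma$, where $\beta$ and its parent agree. Their replays therefore coincide until the offer at $p$, at which point the parent writes 0 and $\beta$ writes 1. So the word decreases lexicographically from child to parent. Following parents must end at the root, and we have a tree on all the terminal assemblies.

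\paragraph{Finding children.}
By Lemma~\ref{lemma:requires}(c), a child of $\alpha$ with pivot $p$ has the form $C(\alpha_p,t)$, where $\alpha_p$ is a branch point and $t\neq\alpha(p)$. The child determines the pair $(p,t)$. For a given $p$ we compute $\gamma=\alpha_p$, and test whether it is a branch point, in $\mathcal{O}(N)$ time. For a given $t$, a further $\mathcal{O}(N)$ time decides whether $C(\gamma,t)$ has pivot $p$ and parent $\alpha$.

We need to run this last test for only a constant number of types. Let $t,t'\neq\alpha(p)$ attach to $\gamma$ at $p$. Call them \emph{similar} if the same subsets of the tiles of $\gamma$ adjacent to $p$ suffice to attach them. The number of similarity classes depends only on $d$.

Suppose $t$ passes the test and $t'$ is similar to $t$. In the replay of $C(\gamma,t)$, until $p$ is filled, offers are made only in $\dom\gamma\cup\{p\}$. The offer at $p$ is $\alpha(p)$, which differs from both $t$ and $t'$. The only other use of the type at $p$ is to decide when $p$ joins $R$, and this moment is the same for $t$ and $t'$. So the replay of $C(\gamma,t')$ is identical up to the step that fills $p$. From then on it accepts every offer, by the definition of $C$. Hence $t'$ passes too.

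It follows that the types giving children with pivot $p$ can be identified in $\mathcal{O}(N+|T|)$ time. Ordering the children of $\alpha$ by $(p,t)$, we can find the next child after any given pair, or learn that there is none, in $\mathcal{O}(N^2+N|T|)$ time.

\paragraph{The traversal.}
Traverse the tree depth first. To return from $\beta$, recompute its parent and pivot $p$, and resume after the pair $(p,\beta(p))$. Only a constant number of assemblies and the parity of the depth are stored.

Using the alternating output method~\cite{uno}, output a vertex of even depth on entering it, and a vertex of odd depth on finally leaving it. A move without an output ends at odd depth, and every move from odd depth produces an output. So at least one of any two consecutive moves produces an output, which gives the stated delay. \textsc{Replay} supplies the assembly sequences. \qed

\section{Proof of Proposition~\ref{proposition:count}} \label{appendix:count}
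We use induction on $k$, following the usual count of the edges in a subgraph of the hypercube (compare~\cite{hart}). The case $k=1$ is trivial.

Let $k\geq2$, and let $\eta$ be the largest producible assembly contained in all members of $\mathcal{A}$. It exists by Lemma~\ref{lemma:union}(a). Some member differs from $\eta$, so some tile $(x,t)$ of that member attaches to $\eta$. Let $\mathcal{A}_1$ consist of the members that contain $(x,t)$, and $\mathcal{A}_0$ of the others. The first set is nonempty by construction, and the second by the maximality of $\eta$.

Call a branch point $\gamma$ \emph{split} if $m_{\mathcal{A}}(\gamma)\geq2$ and $\gamma$ is contained in a member of each part. A branch point that is not split contributes equally to $F(\mathcal{A})$ and to $F(\mathcal{A}_0)+F(\mathcal{A}_1)$.

Let $\gamma$ be split, with cell $p$. Two members of $\mathcal{A}$ differ at $p$, so $p$ is empty in $\eta$. For a member $\alpha\sqsupseteq\gamma$, Lemma~\ref{lemma:requires}(c) gives $\eta\sqsubseteq\alpha_p=\gamma$. Next, $x$ is empty in $\gamma$, because $\gamma$ is contained in two members that disagree at $x$. By monotonicity $(x,t)$ attaches to $\gamma$, and therefore $p=x$.

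This has two consequences. First, $m_{\mathcal{A}_1}(\gamma)=1$ and $m_{\mathcal{A}}(\gamma)=m_{\mathcal{A}_0}(\gamma)+1\geq2$, so $\gamma$ contributes exactly one more to $F(\mathcal{A})$ than to the two parts together. Second, each member $\alpha$ contains at most one split branch point, namely $\alpha_x$. If the parts have sizes $a\leq b$, there are thus at most $a$ split branch points, and
\begin{displaymath}
F(\mathcal{A})\;\leq\;\tfrac a2\log_2a+\tfrac b2\log_2b+a\;=\;\tfrac a2\log_2(2a)+\tfrac b2\left(\log_2b+\tfrac ab\right)\;\leq\;\tfrac k2\log_2k .
\end{displaymath}
The last step uses $2a\leq k$, and $u\leq\log_2(1+u)$ for $0\leq u\leq1$.

Finally, when $\mathcal{A}$ is the set of all terminal assemblies, every branch point has $m_{\mathcal{A}}(\gamma)\geq2$. This gives the second assertion. \qed

\section{Proof of Theorem~\ref{theorem:fast}} \label{appendix:fast}
\subsection{The algorithm}
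The algorithm maintains the set $\mathcal{A}$ of terminal assemblies output so far. An \emph{item} is a pair $(\alpha,p)$ with $\alpha\in\mathcal{A}$ and $p\in\dom\alpha\setminus\dom\sigma$. It stands for the task of accounting for every type that attaches to $\alpha_p$ at $p$.

Grow $\alpha$ in rounds, placing in each round all tiles of $\alpha$ that attach at the start of that round. The \emph{rank} of $(\alpha,p)$ is the round in which $p$ is filled. Ranks have two properties.
\begin{enumerate}
\item[(R1)] The rank of $(\alpha,p)$ depends only on $\alpha_p$ and $\alpha(p)$. Indeed, until $p$ is filled, the rounds are those of growing $\alpha_p$.
\item[(R2)] If $x\neq p$ requires $p$ in $\alpha$, then $(\alpha,x)$ has greater rank than $(\alpha,p)$. Otherwise $x$ could be filled with $p$ still empty.
\end{enumerate}

The items are partitioned into \emph{classes}, and items in one class always have the same cell. A class can be \emph{marked}. Marks are never removed, and a merged class is marked if either part was. There are two subroutines.
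\begin{description}
\item[$\textsc{Insert}(\alpha)$] Output $\alpha$ and add it to $\mathcal{A}$. Build its query structure and compute its ranks. Put each item $(\alpha,p)$ in a class of its own, and mark that class if $\alpha(p)$ is the only type that attaches to $\alpha_p$ at $p$.
\item[$\textsc{Link}(\alpha,\beta,y)$] This is called only when $\alpha_y=\beta_y$. Consider each $q\in\dom\alpha_y\setminus\dom\sigma$. If $y$ requires $q$ in both assemblies, merge the classes of $(\alpha,q)$ and $(\beta,q)$. If $y$ requires $q$ in just one of them, mark the class of that assembly's item at $q$.
\end{description}

The algorithm inserts an arbitrary terminal assembly. It then repeats the following \emph{iteration}, and stops as soon as $|\mathcal{A}|=k$ or every class is marked.
\begin{enumerate}
\item Among the items in unmarked classes, choose $(\alpha,p)$ of greatest rank. Compute $\gamma=\alpha_p$, and put $\beta^{\alpha(p)}=\alpha$.
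\item For each type $t\neq\alpha(p)$ that attaches to $\gamma$ at $p$, extend $\gamma+(p,t)$ to a terminal assembly $\beta^t$. Insert $\beta^t$ if it is not in $\mathcal{A}$, and call $\textsc{Link}(\alpha,\beta^t,p)$.
\item Mark the classes of all the items $(\beta^t,p)$, including that of $(\alpha,p)$.
\end{enumerate}
We say that the iteration \emph{expands} $\gamma$.

\subsection{Correctness}
We prove by induction on the iterations that every expanded assembly is a branch point. By Lemma~\ref{lemma:requires}(c), this ensures the precondition of each call to \textsc{Link}. In the three lemmas below, the claim is assumed for the iterations already completed.

\begin{lemma} \label{lemma:link}
Suppose $\alpha_y=\beta_y$, $q\in\dom\alpha_y\setminus\dom\sigma$, and $y$ requires $q$ in $\alpha$. Then $\alpha(q)=\beta(q)$ and $\alpha_q\sqsubseteq\beta_q$. Moreover, $\alpha_q=\beta_q$ if and only if $y$ requires $q$ in $\beta$.
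\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:requires}(b), $\alpha_q+(q,\alpha(q))\sqsubseteq\alpha_y\sqsubseteq\beta$. This gives the first two assertions. If $y$ requires $q$ in $\beta$, the reverse inclusion follows by symmetry. If not, $y$ is filled in $\beta_q$ and empty in $\alpha_q$. \qed
\end{proof}

Consequently, all items $(\beta,q)$ in one class have the same $\beta_q$ and the same $\beta(q)$. By (R1) they also have the same rank. The next lemma is the heart of the proof: choosing the greatest rank guarantees that everything beyond the chosen item has already been explored.

\begin{lemma} \label{lemma:complete}
Consider either of the following situations.
\begin{enumerate}
\item[(i)] Step 1 has just chosen $(\alpha,p)$. Let $\eta=\alpha_p+(p,\alpha(p))$, and let $Q$ be the set of $\beta$ such that $(\beta,p)$ is in the class of $(\alpha,p)$.
\item[(ii)] No iteration is in progress and every class is marked. Let $\eta=\sigma$ and $Q=\mathcal{A}$.
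\end{enumerate}
Then $Q$ is the set of all terminal assemblies that contain $\eta$.
\end{lemma}
\begin{proof}
The set $Q$ is nonempty, and its members contain $\eta$. Call an item $(\beta,x)$ \emph{inner} if $\beta\in Q$ and $x\notin\dom\eta$. In situation (i), such an $x$ differs from $p$ and requires $p$ in $\beta$, since $\beta_p=\alpha_p$.

\smallskip\noindent\emph{Claim 1. Every inner item is in a marked class.} In (ii) this is given. In (i), an inner item $(\beta,x)$ has greater rank than $(\beta,p)$ by (R2), and hence greater rank than the chosen item.

\smallskip\noindent\emph{Claim 2. If $\beta\in Q$ has been linked with $\beta'$, in either order, at a cell $y\notin\dom\eta$, then $\beta'\in Q$.} In (ii) this is trivial. In (i), $y\neq p$ requires $p$ in $\beta$, so $p\in\dom\beta_y$ by Lemma~\ref{lemma:requires}(b). The call to \textsc{Link} therefore either marked the class of $(\beta,p)$ or merged it with that of $(\beta',p)$. That class is unmarked, so a merge took place.

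\smallskip\noindent\emph{Claim 3. If a link between $\beta$ and $\beta'$ merged or marked on behalf of an inner item $(\beta,x)$, then $(\beta',x)$ is an inner item.} The cell $y$ of that link requires $x$ in $\beta$, so $y\notin\dom\beta_x$. Now $\eta$ is a producible subassembly of $\beta$ that leaves $x$ empty, so $\eta\sqsubseteq\beta_x$. Hence $y\notin\dom\eta$, and Claim~2 applies. In particular, the class of an inner item consists entirely of inner items.

\smallskip\noindent\emph{Claim 4. If $(\beta,x)$ is inner and $(x,t)$ attaches to $\beta_x$, then some member of $Q$ contains $\beta_x+(x,t)$.} We use downward induction on the number of tiles in $\beta_x$. The class of $(\beta,x)$ is marked by Claim~1. All its items are inner and have the same $\beta_x$. We may therefore assume that $(\beta,x)$ is itself an item on whose behalf a mark was made. There are three cases.
\begin{itemize}
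\item The mark was made by \textsc{Insert}. Then $t=\beta(x)$, and $\beta$ is the required member.
\item The mark was made by a link with $\beta'$. Then $(\beta',x)$ is inner by Claim~3, and $\beta'_x$ properly contains $\beta_x$ by Lemma~\ref{lemma:link}. By monotonicity $(x,t)$ attaches to $\beta'_x$, and the induction hypothesis applies.
\item The mark was made in Step~3 of an iteration. That iteration expanded $\beta_x$ and produced an assembly $\beta^t\sqsupseteq\beta_x+(x,t)$. This assembly is joined to $\beta$ by a path of at most two links at $x$. By Claim~2 it lies in $Q$.
\end{itemize}

To finish, let $\omega\sqsupseteq\eta$ be terminal, and grow $\omega$ from $\eta$. We show that each stage $\zeta$ is contained in a member of $Q$. This holds for $\zeta=\eta$. Suppose $\zeta\sqsubseteq\beta\in Q$ and the next tile is $(x,t)$. The terminal assembly $\beta$ must fill $x$, so $(\beta,x)$ is an inner item. Since $\zeta\sqsubseteq\beta_x$, the tile $(x,t)$ attaches to $\beta_x$. Claim~4 gives a member of $Q$ that contains $\zeta+(x,t)$. In the end $\omega$ is contained in a member of $Q$, and being terminal, it equals that member. \qed
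\end{proof}

\begin{lemma} \label{lemma:once}
The assembly $\gamma=\alpha_p$ of Step 1 is a branch point, and it has not been expanded before.
\end{lemma}
\begin{proof}
Use the notation of situation (i). Suppose a tile $(x,t)$ with $x\neq p$ attaches to $\gamma$. Then $\gamma+(x,t)+(p,\alpha(p))$ is producible, and extends to a terminal assembly $\beta$. By Lemma~\ref{lemma:complete}, $\beta\in Q$, so $\beta_p=\gamma$. But $\beta_p$ contains $(x,t)$, a contradiction. At least two types attach at $p$, because \textsc{Insert} did not mark the item. So $\gamma$ is a branch point.

An earlier expansion of $\gamma$ would have marked an item $(\beta,p)$ with $\beta\sqsupseteq\gamma+(p,\alpha(p))$. By Lemma~\ref{lemma:complete} that item lies in the class of $(\alpha,p)$, which is unmarked. \qed
\end{proof}

This completes the induction. If the algorithm stops with fewer than $k$ outputs, situation (ii) of Lemma~\ref{lemma:complete} shows that it has found every terminal assembly.

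\subsection{Running time}
Let $\mathcal{A}$ be the final set, of size $\kappa$, and let $L$ be the number of links. By Lemma~\ref{lemma:once}, at most $m_{\mathcal{A}}(\gamma)-1$ links are made from each expanded $\gamma$. Proposition~\ref{proposition:count} gives $L\leq\frac12\kappa\log_2\kappa$. Also $L\leq\kappa N$, because different links have different items $(\beta^t,p)$. Every completed iteration makes at least one link.

An insertion costs $\mathcal{O}(P)$. Indeed, ranks are computed with a queue in linear time, and $2d$ queries tell which neighbors of $p$ are filled in $\alpha_p$.

Keep the items in $N$ buckets by rank, and discard an item when it is found to be in a marked class. Step~1 then costs $\mathcal{O}(N)$, plus a constant for each discarded item. Building an assembly $\beta^t$ costs $\mathcal{O}(N)$. To look it up in $\mathcal{A}$, regard assemblies as strings of length $N$. A lexicographic splay tree supports search and insertion of such strings in $\mathcal{O}(N+\log\kappa)$ amortized time~\cite{st}.

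Each item stores the name of its class, and a merge renames the items of the smaller class. A link then costs $\mathcal{O}(N)$ apart from renaming. A class has at most $\kappa$ items, so all the renaming costs $\mathcal{O}(\kappa N\log2\kappa)$. The total after preprocessing is
\begin{displaymath}
\mathcal{O}\bigl(\kappa P+(L+1)(N+\log2\kappa)+\kappa N\log2\kappa\bigr)=\mathcal{O}\bigl(\kappa(P+N\log2\kappa)\bigr).
\end{displaymath}

\subsection{The two linear-time query structures}
Suppose first that $\tau=1$. Following Doty~\cite{doty}, form the graph of bonds of $\alpha$, with the seed contracted to a root. A cell $x\neq p$ requires $p$ exactly when deleting $p$ separates $x$ from the root. Compute a depth-first search tree with preorder numbers and lowpoints, in linear time~\cite{ht}. The separation occurs exactly when $x$ is in the subtree of a child of $p$ whose lowpoint is at least the number of $p$. Since $p$ has fewer than $2d$ children, this is a constant-time test.

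Now suppose that the surface is planar, and that we have one assembly sequence for $\alpha$ in which every attachment has strength exactly $\tau$. Ignore bonds inside the seed, and direct every other bond from its earlier tile to its later tile. The incoming bonds of each non-seed tile have total strength $\tau$.

In any assembly sequence that stays within $\alpha$, each tile comes after all its in-neighbors. To see this, consider the first tile $x$ that does not. No out-neighbor of $x$ is present, since it would have been an earlier exception. So $x$ binds only to a proper subset of its in-neighbors, with strength less than $\tau$, which is impossible. Conversely, deleting $p$ and all cells reachable from $p$ from the given sequence leaves a legal sequence. Hence $x$ requires $p$ if and only if $x$ is reachable from $p$.

The digraph is planar. Holm, Rotenberg and Thorup~\cite[Theorem 3.7]{hrt} show that a planar digraph can be preprocessed in linear time to answer reachability queries in constant time. So $P=\mathcal{O}(N)$. If a sequence built by the algorithm contains an attachment stronger than $\tau$, we may instead output that sequence and stop, which proves Corollary~\ref{corollary:sterling} as well. \qed

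\section{Proof of Theorem~\ref{theorem:lower}} \label{appendix:lower}
We adapt Williams's split-and-list reduction~\cite{williams}. One part of a truth assignment is selected by the choice of tile types, a second by which tile is delayed, and a third is searched exhaustively by a circuit.

\paragraph{The circuit.}
Let $\Phi$ be a $w$-CNF formula with clauses $C_1,\ldots,C_m$. Divide its variables into a set $Y$ of size $b$ and sets $A,B$ of size $h$ each. A partial assignment \emph{satisfies} a clause if it makes one of its literals true. Our monotone circuit has an input for each literal on $Y$, and an input $x_a$ for each assignment $a$ to $A$. It computes
\begin{displaymath}
v_j=\bigvee_{\substack{\ell\in C_j\\ \ell\textrm{ a literal on }Y}}\ell\;\;\vee\bigwedge_{\substack{a\textrm{ does not}\\ \textrm{satisfy }C_j}}x_a,
\qquad\qquad
z=\bigvee_{a'\in\{0,1\}^B}\;\bigwedge_{\substack{j:\;a'\textrm{ does not}\\ \textrm{satisfy }C_j}}v_j .
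\end{displaymath}
Empty conjunctions equal 1. Suppose the literal inputs describe an assignment $y$ to $Y$, and $x_a$ is the only $x$-input equal to 0. Then $v_j=1$ if and only if $y$ or $a$ satisfies $C_j$. So $z=1$ if and only if $(y,a)$ extends to a satisfying assignment of $\Phi$.

\paragraph{The layout.}
Use a grid of constant-size blocks, with one row for each clause. From left to right, there is a column for each $a$, then one for each literal on $Y$, then one for each $a'$. Row $j$ starts with the value 1. It takes an AND with each relevant $x_a$ and then an OR with each relevant literal, after which it carries $v_j$. Column $a'$ starts with 1 and takes an AND with each relevant $v_j$. An extra row at the bottom forms the OR of these last columns.

A wire from the seed runs along the top and the left side and supplies the value 1. The output $z$ is routed back along the top, past the head of every column $a$. Wires cross by using the second layer. The layout fits in a box of height two with $N=\mathcal{O}(m(2^h+b))$ cells.

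\paragraph{The tiles.}
Each glue label is reserved for the two facing sides of one pair of adjacent cells, and all sides not mentioned below have strength 0. By induction on the assembly sequence, each tile type can then appear only in the cell for which it is designed.
\begin{itemize}
\item A \emph{wire} is a tree of cells, each with its own type, joined by glues of strength 2. One further strength-2 glue joins it to its \emph{source} tile. The seed is the source of the wire carrying 1.
\item A \emph{gate} is a single cell with its own type, and is the source of its output wire. An AND gate has one strength-1 glue for each of its two input wires. An OR gate has two for each. Its input wires fork to reach its four horizontal sides, and its output leaves through the other layer. No wire cell carries more than one strength-1 glue.
\item Each variable of $Y$ has a \emph{choice cell} with two types. Both bind with strength 2 to the seed wire. One is the source of the positive literal's wire, and the other of the negative literal's.
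\item Each $a$ has a \emph{race cell} with two types. The first binds with strength 2 to the seed wire and is the source of $x_a$. The second, the \emph{rival}, has a single glue, of strength 2, which binds to a leaf of the wire $z$.
\end{itemize}
There are at most $2N$ tile types.

No wire can start to grow before its source tile is present. This is clear for the seed wire. For any other wire, its first tile could otherwise bind only to one gate, with strength 1, or to a rival. A rival, however, can be placed only after a tile of $z$. It follows that gates attach through their inputs alone. An AND gate needs tiles of both input wires, and an OR gate needs tiles of at least one. Conversely, complete input wires suffice to attach a gate whose value is 1.

\paragraph{Counting terminal assemblies.}
Every terminal assembly fills all choice cells and race cells. For each assignment $y$ to $Y$ there is a terminal assembly with those choices and no rival: fill the choice cells and race cells before starting any of their wires. There is only one, because two such assemblies agree on all cells that both fill, so their union is producible (by the proof of Lemma~\ref{lemma:union}(a)) and equals each of them.

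Suppose a rival is placed in the race cell of $a$. Then $z$ has grown with $x_a$ absent, and with at most one literal of each variable of $Y$ present. Since the circuit is monotone, $\Phi$ is satisfiable. Conversely, suppose $(y,a)$ extends to a satisfying assignment. Choose $y$, leave the race cell of $a$ empty, and fill the other race cells with their first types. Then $z$ can grow, and the rival attaches. Therefore $K=2^b$ if $\Phi$ is unsatisfiable, and $K>2^b$ otherwise.

\paragraph{The time bound.}
Suppose $K$ could be computed in time $\mathcal{O}(N^c+KN^{2-\varepsilon})$. We may assume that $c$ is a positive integer and $\varepsilon\leq1$. Pad $\Phi$ with a constant number of variables so that it has $\nu=(c+2)h$ of them, and take $b=ch$. For fixed $w$, we have $N\leq2^h\nu^{\mathcal{O}(1)}$.

Run the algorithm for the time it is allowed when $K=2^b$, in the manner of~\cite{lawler,conte}. Declare $\Phi$ unsatisfiable exactly when it halts within that time and reports $2^b$. This decides $\Phi$ in time
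\begin{displaymath}
2^{(c+2-\varepsilon)h}\,\nu^{\mathcal{O}(1)}=2^{(1-\varepsilon/(c+2))\nu}\,\nu^{\mathcal{O}(1)} .
\end{displaymath}
The saving in the exponent does not depend on $w$, which contradicts SETH.

For the last assertion take $b=0$ and $\nu=2h$. Then $K=1$ if and only if $\Phi$ is unsatisfiable, and an $\mathcal{O}(N^{2-\varepsilon})$ uniqueness test would decide this in time $2^{(1-\varepsilon/2)\nu}\nu^{\mathcal{O}(1)}$. \qed

\end{document}
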